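# Cut Edges versus Cluster Balance: Sharp Limits for Two-Stage Rollouts on Self-Similar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage rollout selects clusters of a network and then gradually treats the units inside them. Cortez-Rodriguez, Eichhorn and Yu observed that the clustering should cut few edges and balance treatment effects across clusters, and that homophily sets these goals against each other. We determine this trade-off up to constant factors on a class of self-similar networks that includes lattices of every dimension and hierarchical community networks. We assume nonnegative local effects, bounded unit influences as smooth as a Fiedler vector, and population and sample sizes that are powers of two.

On the square lattice with $n$ units and fixed sampling fractions in both stages, the best worst-case mean squared error of their estimator has order $n^{-1/2}$ over fixed clusterings into equal connected parts. It has order $n^{-3/5}(\log n)^{1/5}$ over all fixed equal-size clusterings, and order $n^{-2/3}$ over all first-stage designs. When every selected unit is treated, these lower bounds hold for every estimator based on the population totals before and after treatment.

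## 1 Introduction

Under network interference, treating one unit can change the outcomes of others. A decision-maker usually wants the *total treatment effect* (TTE) of treating everyone, but can treat only a fraction $p$ of the population. Staggered rollouts estimate the TTE by extrapolating population totals from treatment level $p$ to level one, which is noisy when $p$ is small.

Cortez-Rodriguez, Eichhorn and Yu (2025), hereafter CEY, shorten the extrapolation. They select a fraction $p/q$ of the clusters and roll treatment out to level $q$ within them. Their analysis involves two features of the clustering: the effects that cross cluster boundaries, and the variance of average effects across clusters. They point out that under homophily, reducing the first tends to increase the second.

We ask how much balance a given number of cut edges can buy, and so how far the two-stage estimator can be improved by choosing its first stage well.

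**Related Work.** Rollout estimators of the TTE originate with Yu et al. (2022) and Cortez et al. (2022). Fatemi and Zheleva (2020) combine clustering with matching to address the conflict between interference and balance. Ugander and Yin (2023) randomize the clustering and model homophily by a Fiedler vector. Zhu et al. (2025) give a graph-cut method for spatially correlated outcomes.

Besides CEY, the closest work is Thiyageswaran et al. (2026). They measure homophily by the Laplacian quadratic form, as we do. They derive an upper bound on the mean squared error (MSE) and give algorithms for optimizing it. Without homophily, Viviano et al. (2026) characterize the worst-case MSE of a clustering as a penalized cut, and Leung (2022) finds rate-optimal cluster sizes for spatial interference. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for network experiments with unit-level outcomes. To our knowledge, none of these works determines the attainable pairs of cut and imbalance, or the rates below.

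We borrow several ideas. The test functions in Theorem 1 follow Bakhvalov (1959), and the matching design is stratified sampling as in Haber (1966). Our clusters resemble the interpenetrating subsamples of Mahalanobis (1946). Their finite-field construction and Walsh analysis are in the style of digital nets (Dick and Pillichshammer, 2010). The planar logarithm has a continuum counterpart for a single set in Cinti and Otto (2016).

**Contributions.** For the networks and outcome models of Section 2, we prove the following.

- We find the smallest worst-case imbalance of a fixed equal-size clustering, up to constants, for every number of clusters and every order of cut (Theorem 2). This is the main result.
- We find the corresponding trade-off over all first stages, including randomized clusterings (Theorem 1).
- On the square lattice, connected clusters cannot improve on the rate of a plain grid (Theorem 3). Clusters made of scattered patches improve on it polynomially.
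- On that lattice, we determine when a fixed clustering can match the best first stage. For small budgets, we also give the optimal rates after tuning $q$ (Corollaries 2 and 3).

## 2 Preliminaries

The population is $[n]$, where $n$ is a power of two. For a vector $f$, write $\bar f_U$ for its mean on $U$ and $\bar f$ for its overall mean. Fix $\beta\ge2$. Potential outcomes have the form
$$Y_i(\mathbf z)=\sum_{|S|\le\beta}c_{i,S}\prod_{j\in S}z_j,\qquad c_{i,S}\ge0 .$$
CEY's variance bound also assumes nonnegativity. Put $c_S=\sum_i c_{i,S}$, and define the *influence* of unit $j$ as $L_j=\sum_{S\ni j}c_S/|S|$. Then $\mathrm{TTE}=\bar L$.

The network has symmetric weights $w_{ij}\ge0$ on pairs of distinct units, with $\sum_jw_{ij}\le1$. The *energy* of $f$ is
$$\mathcal E(f)=\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2,$$
and $\mathcal E_Q(f)$ is the same sum over pairs inside $Q$. The weight leaving a set $U$ is $w(\partial U)=\mathcal E(\mathbf 1_U)$.

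A *hierarchy* halves $[n]$ repeatedly until singletons remain. Its sets are called *cells*. Given $b>0$, let
$$g(s)=\begin{cases}s^{1-b}&b<1,\\ \log_2 s&b=1,\\ 1&b>1.\end{cases}$$

**Definition 1 (Regular Network).** Let $a,b\in(0,2]$ and $A\ge1$. A network is *$(a,b)$-regular* if it has a hierarchy in which every cell $Q$, of size $m$, satisfies the following.

- **(R1) Cuts.** We have $w(\partial Q)\le Am^{1-a}$. Every set $U$, with $\rho_Q=|U\cap Q|/m$, satisfies $m\rho_Q(1-\rho_Q)\le Am^a\mathcal E_Q(\mathbf 1_U)$.
- **(R2) Energy.** Every $f$ satisfies $\sum_{i\in Q}(f_i-\bar f_Q)^2\le Am^b\mathcal E_Q(f)$. Some $\psi^Q\in[0,1]^n$ supported in $Q$ has $\sum_i\psi^Q_i\ge m/A$ and $\mathcal E(\psi^Q)\le Am^{1-b}$.
- **(R3) Capacity, required only if $b\ge1$.** For each real $s\ge2$, some $f\in[0,1]^n$ equals one on $Q$, has at most $Asm$ nonzero entries, and satisfies $\mathcal E(f)\le A(sm)^{1-b}/g(s)$.

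Informally, cuts at scale $m$ cost $m^{-a}$ per unit, and Laplacian eigenvalues at that scale have order $m^{-b}$. The appendix verifies the following examples.

**Example 1 (Lattices).** The $D$-dimensional cubic grid, with side a power of two and edge weights $1/(2D)$, is $(1/D,2/D)$-regular. The constant $A$ depends only on $D$. The square lattice, used in CEY's simulations, has $(a,b)=(1/2,1)$.

**Example 2 (Hierarchical Communities).** Fix a hierarchy and $0<a<1$. Let $s_{ij}$ be the size of the smallest cell containing $i$ and $j$. The weights $w_{ij}=(2^a-1)s_{ij}^{-1-a}$ give an $(a,a)$-regular network.

From now on the network is $(a,b)$-regular. Worst cases range over models that satisfy two assumptions.

**Assumption 1 (Locality):** For every $U$, the sets $S$ meeting both $U$ and its complement have $\sum_S c_S\le w(\partial U)$.

**Assumption 2 (Homophily):** $L\in\mathcal H:=\{f\in[0,1]^n:\mathcal E(f)\le n^{1-b}\}$.

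After a constant rescaling, Assumption 1 holds for bounded outcomes under neighborhood interference on a bounded-degree graph with equal edge weights. Indeed, a subset of the neighborhood of $i$ can be split only if $i$ touches a cut edge. By (R2), the bound in Assumption 2 has the order of the energy of a Fiedler vector with unit empirical variance.

Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $a,b,A,\beta$, and on $K$ where it appears.

## 3 First-Stage Designs

Let $r=p/q$ and $N=rn$. We take $1/r\ge2$ to be a power of two, except when we explicitly include the one-stage case $q=p$. When $q<1$, we take $pn/\beta$ to be an integer.

**Definition 2 (Two-Stage Rollout, after CEY).** Stage 1 draws a random set $\mathcal U$ of size $N$. Stage 2 orders $\mathcal U$ uniformly at random. For $t=0,\dots,\beta$, the assignment $\mathbf z^t$ treats its first $tqN/\beta$ units.

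CEY also require $\Pr(i\in\mathcal U)=r$. Our constructions satisfy this, and our lower bounds do not need it. Their estimator is
$$\widehat{\mathrm{TTE}}=\frac1N\sum_{t=0}^\beta h_{t,q}\sum_iY_i(\mathbf z^t),\qquad h_{t,q}=\prod_{s\ne t}\frac{\beta/q-s}{t-s}-\prod_{s\ne t}\frac{-s}{t-s},$$
where $s$ ranges over $\{0,\dots,\beta\}$. They prove that $|h_{t,q}|\le(\beta/q)^\beta$ and that
$$\mathbb E\big[\widehat{\mathrm{TTE}}\mid\mathcal U\big]=X(\mathcal U):=\frac1N\sum_{\varnothing\ne S\subseteq\mathcal U}c_S. \tag{1}$$
When $q=1$, the estimator uses only the first and last totals and equals $X(\mathcal U)$.

Write $\mathrm{MSE}(\mathcal U)$ for its worst-case mean squared error. Define the *first-stage risk* $R$, the boundary ratio $\phi$, and the sampling error $v$ by
$$R(\mathcal U)=\sup_{\text{models}}\mathbb E\big(X(\mathcal U)-\mathrm{TTE}\big)^2,\qquad \phi(U)=\frac{w(\partial U)}{|U|},\qquad v(\mathcal U)=\sup_{f\in\mathcal H}\mathbb E(\bar f_{\mathcal U}-\bar f)^2 .$$

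**Proposition 1.** *Every first stage satisfies the following.*

1. $R(\mathcal U)\asymp\mathbb E\,\phi(\mathcal U)^2+v(\mathcal U)$.
2. $R(\mathcal U)\le\mathrm{MSE}(\mathcal U)\lesssim R(\mathcal U)+\mathbb I(q<1)\,q^{1-2\beta}/N$.
3. *If $q=1$, every estimator based on $\mathcal U$ and the first and last population totals has worst-case MSE at least $R(\mathcal U)/96$.*
4. *On the square lattice, if $q\le1/2$, then $\mathrm{MSE}(\mathcal U)\gtrsim q^{1-2\beta}/N$. This includes $q=p$.*

**Example 3 (Clustered CRD).** A *clustering* $\Pi$ is a fixed partition into $k\ge2$ equal parts. For $k\ge1/r$, CEY's clustered completely randomized design (CRD) selects $rk$ of them uniformly. Define
$$\operatorname{cut}(\Pi)=\frac1{2n}\sum_{\pi\in\Pi}w(\partial\pi),\qquad V(\Pi)=\sup_{f\in\mathcal H}\frac1k\sum_{\pi\in\Pi}(\bar f_\pi-\bar f)^2 .$$
The first is the worst case of CEY's cut effect $C(\delta(\Pi))$. The second, the *imbalance*, is the worst case of their $\widehat{\mathrm{Var}}(\bar L_\pi)$ over additive models. Each cut edge leaves $\mathcal U$ with probability at least $r$. Together with the variance formula for simple random sampling, this gives
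$$\mathbb E\,\phi(\mathcal U)\ge\operatorname{cut}(\Pi),\qquad v(\mathcal U)=\frac{1-r}{r(k-1)}V(\Pi)\asymp\frac{V(\Pi)}{rk}. \tag{2}$$

**Example 4 (Stratified Patches).** Call the cells of size $m\le N$ *patches*, and those of size $m/r$ *strata*. Select one patch uniformly and independently from each stratum.

By (R1), every union $U$ of cells of size $m$ has $\phi(U)\le Am^{-a}$.

## 4 Theoretical Results

All proofs are in the appendix. We begin with arbitrary first stages.

**Theorem 1.** *On an $(a,b)$-regular network, let $m\le N$ be a power of two and let $K\ge1$. Every first stage with $\mathbb E\,\phi(\mathcal U)\le Km^{-a}$ has*
$$v(\mathcal U)\gtrsim(m/N)^{1+b}.$$
*The design of Example 4 has $\phi(\mathcal U)\le Am^{-a}$ and $v(\mathcal U)\le A(m/N)^{1+b}$.*

A set with a small boundary is concentrated in about $N/m$ patches. It must therefore leave large regions nearly empty, and smooth effects can vary on those regions.

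A fixed clustering faces a further obstacle, because a smooth effect can be raised on the patches of particular clusters. Our main theorem shows that these two obstacles determine the frontier.

**Theorem 2.** *On an $(a,b)$-regular network, let $k\ge2$ and $m$ be powers of two with $km\le n$. Put $J=n/(km)$. For every $K\ge A$,*
$$\min\big\{V(\Pi):|\Pi|=k,\ \operatorname{cut}(\Pi)\le Km^{-a}\big\}\ \asymp\ J^{-b}\left(\frac1J+\frac{g(k)}k\right).$$
*The upper bound is attained by clusters that each consist of $J$ cells of size $m$. Moreover, every clustering into $k$ parts has $\operatorname{cut}(\Pi)\gtrsim(k/n)^a$.*

The theorem covers every possible order of cut. To see this, define the *scale* of $\Pi$ as the largest power of two $m\le n/k$ with $\operatorname{cut}(\Pi)\le Am^{-a}$. It exists because $\operatorname{cut}(\Pi)\le1/2$. Maximality, or the last assertion when $m=n/k$, gives $\operatorname{cut}(\Pi)\asymp m^{-a}$.

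The case $J=1$ proves the tension that CEY describe: every clustering with a near-minimal cut has imbalance bounded away from zero. Larger $J$ gives the return on multiplying the cut by $J^a$.

**Corollary 1.** *On an $(a,b)$-regular network with $b\ne1$, fix $r$ and $K\ge A$. The smallest first-stage risk has order $n^{-2a\gamma/(2a+\gamma)}$, with constants that may depend on $r$, where:*

| First stages allowed | $\gamma$ |
|---|---|
| Clustered CRD with $\operatorname{cut}(\Pi)\le K(k/n)^a$ | $1$ |
| Any clustered CRD, if $b<1$ | $1+b^2/(1+b)$ |
| Any clustered CRD, if $b>1$ | $1+b/2$ |
| Any first stage | $1+b$ |

**Remark 1.** The upper bounds in Theorems 1 and 2 use only the energy constraint. By scaling, both theorems also hold for the class $\{f:\mathcal E(f)\le\eta\}$ of Thiyageswaran et al. (2026), for every $\eta>0$. The bounds on $v$ and $V$ are then multiplied by $\eta n^{b-1}$.

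### 4.1 The Square Lattice

On the square lattice, Theorem 2 says that a cut of order $\sqrt{Jk/n}$ permits imbalance of order
$$\frac1{J^2}+\frac{\log k}{Jk},$$
and no less. Many clustering methods return connected clusters, and these obey a more restrictive bound.

**Theorem 3.** *On the square lattice, every clustering into $k$ equal connected parts satisfies*
$$\operatorname{cut}(\Pi)^2\,V(\Pi)\gtrsim k/n .$$

**Corollary 2.** *On the square lattice, uniformly in $r$, the smallest first-stage risk has the following order.*

| First stages allowed | Smallest $R(\mathcal U)$ |
|---|---|
| Clustered CRD with connected clusters | $N^{-1/2}$ |
| Any clustered CRD | $N^{-2/3}+N^{-3/5}(r\log n)^{1/5}$ |
| Any first stage | $N^{-2/3}$ |

*In each row, the smallest worst-case MSE of $\widehat{\mathrm{TTE}}$ has the order of that entry plus $q^{1-2\beta}/N$.*

A fixed clustering therefore attains the optimal order of first-stage risk exactly when $r\log n=O(N^{-1/3})$. For fixed $r$, our best clustering has about $n^{1/5}$ clusters of about $n^{1/5}$ patches each, up to logarithms.

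The remaining gap is the cost of fixing the clustering. Example 4 is equivalent to drawing a random clustering with one patch per stratum in each cluster, and then selecting one cluster.

For fixed $p$ and $\beta$, the one-stage rollout has MSE of order $1/n$ and eventually beats all three rows. Two-stage designs are intended for small budgets, so we next optimize $q$ in that regime.

**Corollary 3.** *On the square lattice, let $p\le\min\{1/2,\,n^{-1/(4\beta-2)}\}$ and $B=pn$. Optimize also over $q=B/N$, where $N$ is a power of two in $[B,n]$. For the three rows of Corollary 2, the smallest worst-case MSE of $\widehat{\mathrm{TTE}}$ has order, respectively,*
$$B^{-\frac{2\beta-1}{4\beta-3}},\qquad B^{-\frac{2\beta-1}{3\beta-2}}+B^{-\frac{2\beta-1}{5\beta-4}}\Big(\frac{\log n}n\Big)^{\frac{\beta-1}{5\beta-4}},\qquad B^{-\frac{2\beta-1}{3\beta-2}} .$$

For example, take $\beta=3$ and $p$ of order $n^{-1/10}$ within this range. The rates are $n^{-1/2}$, $n^{-13/22}(\log n)^{2/11}$ and $n^{-9/14}$, so both polynomial gaps remain after tuning $q$.

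**Scope.** These are worst-case rates, and we have not optimized constants or run simulations. The constructions use the network's hierarchy. For $q<1$, the MSE lower bounds concern CEY's estimator only. They do not restrict estimators that use unit-level outcomes. The frontier on arbitrary networks remains open.

## A Proofs

### Examples 1 and 2

For the lattice, halve the coordinates cyclically. A cell $Q$ of size $m$ is a box whose sides differ by a factor of at most two. Let $\ell\asymp m^{1/D}$ be its longest side. Its boundary has weight $O(m/\ell)$.

Join each ordered pair in $Q$ by a path that corrects the coordinates in order. Each path has length at most $D\ell$, and each edge lies on $O(m\ell)$ paths. Summing the triangle inequality along these paths gives the second part of (R1). Summing the Cauchy–Schwarz inequality gives the first part of (R2).

Take $\psi^Q_i=\operatorname{dist}_\infty(i,\mathbb Z^D\setminus Q)/\ell$. Its sum is $\gtrsim m$ and its energy is $O(m/\ell^2)$.

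For (R3), let $u$ be the $\ell_\infty$ distance to $Q$. If $D=1$, the function $(1-u/(sm))_+$ has support of size $O(sm)$ and energy $O(1/(sm))$. If $D=2$, take
$$f=\left(1-\frac{\ln(1+u/\sqrt m)}{\ln\sqrt s}\right)_+ .$$
Its support has size $O(sm)$. There are $O(\sqrt m+u)$ edges between distances $u$ and $u+1$, so
$$\mathcal E(f)\lesssim\frac1{\ln^2s}\sum_{0\le u\le\sqrt{sm}}\frac1{\sqrt m+u}\lesssim\frac1{\log_2 s}.$$

In Example 2, a geometric sum gives $w(\partial Q)\le m^{1-a}/2$. The case $m=1$ bounds the degrees. Every pair inside $Q$ has weight at least $(2^a-1)m^{-1-a}$, which gives both inequalities involving $\mathcal E_Q$. Finally, take $\psi^Q=\mathbf 1_Q$. ∎

### Proposition 1

**Part 1.** By (1),
$$X(U)-\mathrm{TTE}=(\bar L_U-\bar L)-\frac1N\sum_{S\text{ split by }U}c_S\frac{|S\cap U|}{|S|}.$$
The subtracted term lies in $[0,\phi(U)]$ by Assumption 1. Hence $R\le2v+2\mathbb E\phi^2$.

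Models whose only coefficients are $c_{\{j\}}=f_j$, with $f\in\mathcal H$, give $R\ge v$. The model with $c_{\{i,j\}}=w_{ij}$ and $c_{\{j\}}=(1-\sum_iw_{ij})/2$ has $L\equiv1/2$ and error $-\phi(U)/2$. Hence $R\ge\mathbb E\phi^2/4$. Here and below, such aggregate coefficients are realized by sharing $c_S$ equally among the members of $S$.

**Part 2.** For each model, the MSE equals
$$\mathbb E\big(X(\mathcal U)-\mathrm{TTE}\big)^2+\mathbb E\operatorname{Var}\big(\widehat{\mathrm{TTE}}\mid\mathcal U\big).$$
The second term vanishes if $q=1$. Otherwise, let $G(\mathbf z)=\sum_iY_i(\mathbf z)$. Treating one more unit $j$ raises $G$ by an amount in $[0,\beta L_j]$. Thus exchanging a treated unit for an untreated one changes $G$ by at most $\beta$.

Reveal the treated units of $\mathbf z^t$ one at a time. Two possible values of the next unit can be coupled by a transposition, so that the final sets differ by at most one exchange. The Doob martingale therefore has at most $qN$ increments, each bounded by $\beta$. Hence $\operatorname{Var}(G(\mathbf z^t)\mid\mathcal U)\le\beta^2qN$. Minkowski's inequality and $|h_{t,q}|\le(\beta/q)^\beta$ give the claim.

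**Part 3.** Fix a model $c$, and let $e(U)=X_c(U)-\mathrm{TTE}_c$. Note that $0\le X_c(U)\le\bar L_U\le1$.

Draw $\theta$ uniformly from $[0,3/4]$ and, independently, $s$ uniformly from $\{0,1\}$. Multiply $c$ by $s/4$, add $\theta$ to each singleton coefficient $c_{\{j\}}$, and set the baselines to zero. The new model satisfies both assumptions.

The data reduce to $\mathcal U$ and $X=\theta+sX_c(\mathcal U)/4$, and the target is $X-s\,e(\mathcal U)/4$. Given $\mathcal U$, the density of $X$ on $[1/4,3/4]$ is $4/3$ for both values of $s$. So with conditional probability $2/3$, the posterior variance of the target is $e(\mathcal U)^2/64$. The Bayes risk is at least $\mathbb E\,e(\mathcal U)^2/96$. Take the supremum over $c$.

**Part 4.** Fix a perfect matching of the lattice, with independent fair bits $\xi_e$ on its edges. Set $c_e=\xi_e/4$, and $c_{\{j\}}=1/2-\xi_e/8$ for $j\in e$. Then $L\equiv1/2$ and
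$$G(\mathbf z)=\tfrac12|\mathbf z|-\tfrac18\sum_e\xi_e\,\mathbb I(\mathbf z\text{ splits }e).$$

Condition on $\mathcal U$ and on all rounds but the last. The last round samples a fraction $x\in[q/\beta,1/2]$ from a pool of $N'\ge N/2+1\ge3$ units. At least $N/4$ matching edges meet this pool. Each is split with probability $x$, or $1-x$, or $2x(1-x)N'/(N'-1)\in[x,3/4]$. In each case its indicator has variance at least $x/4$.

Averaged over $\xi$, the conditional variance of $G(\mathbf z^\beta)$ is at least $1/256$ times the sum of these variances, which is $\gtrsim qN$. Since $h_{\beta,q}\ge q^{-\beta}$, some choice of $\xi$ gives MSE $\gtrsim q^{1-2\beta}/N$. ∎

### Two tools for the lower bounds

**Rescaling.** If $f\in[-1,1]^n$, then $(1+tf)/2\in\mathcal H$ for
$$t^2=\min\{1,\ n^{1-b}/\mathcal E(f)\}. \tag{3}$$
We may therefore use $f$ as a test function for $v$ or $V$, at the cost of a factor $t^2/4$.

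In particular, let $f=\sum_{|Q|=M}\xi_Q\psi^Q$ with $|\xi_Q|\le1$. Each edge meets at most two of the disjoint supports, so
$$\mathcal E(f)\le2AnM^{-b},\qquad t^2\gtrsim(M/n)^b. \tag{4}$$

**Impurity.** For a cell size $\mu$, define $I_\mu(U)=\sum_{|Q|=\mu}\mu\rho_Q(1-\rho_Q)$. Then $I_1=0$, and (R1) gives
$$I_\mu(U)\le A\mu^aw(\partial U). \tag{5}$$
Set $\delta=1/(48A)$. Given $K$ and $m$, let $\mu$ be the largest power of two with $2AK(\mu/m)^a\le\delta$, or let $\mu=1$ if there is none. Then $\mu\le m$, $\mu\asymp m$, and
$$I_\mu(U)\le\frac{\delta m^a}{2K}\,w(\partial U). \tag{6}$$
Call a cell of size $\mu$ *heavy* for $U$ if $\rho_Q>3/4$. There are at most $4|U|/(3\mu)$ heavy cells. At most $4I_\mu(U)$ units of $U$ lie outside them.

### Theorem 1

**Lower bound.** By Markov's inequality and (6), we have $I_\mu(\mathcal U)\le\delta N$ with probability at least $1/2$. Fix such a realization $U$. Put $M=\mu/(2r)$, a power of two between $\mu$ and $n/2$.

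There are at most $\frac23\cdot\frac nM$ heavy cells. So at least a third of the cells of size $M$ contain no heavy cell, and together they contain at most $4\delta N$ units of $U$. Summing over these cells gives
$$\sum_Q\big(\bar\psi^Q-\bar\psi^Q_U\big)\ge\frac1{3A}-4\delta=\frac1{4A}.$$
By Cauchy–Schwarz,
$$\sum_{|Q|=M}\big(\bar\psi^Q_U-\bar\psi^Q\big)^2\ge\frac M{16A^2n}.$$
The left side is the mean of $(\bar f_U-\bar f)^2$ when $f=\sum_Q\xi_Q\psi^Q$ has independent uniform signs $\xi_Q$. Averaging over $\mathcal U$ and using (4), we obtain
$$v(\mathcal U)\gtrsim(M/n)^{1+b}\asymp(m/N)^{1+b}.$$

**Upper bound.** There are $J=N/m$ strata $Q_j$, each of size $n/J$. The sample mean is unbiased and averages $J$ independent patch means. By Jensen's inequality and (R2), the $j$th has variance at most $A(n/J)^{b-1}\mathcal E_{Q_j}(f)$. For $f\in\mathcal H$, these variances sum to at most $AJ^{1-b}$. Dividing by $J^2$ proves the bound. ∎

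### Theorem 2: lower bounds

**Minimum cut.** A cluster occupies at most half of any cell of size $2n/k$. Hence $\sum_\pi I_{2n/k}(\pi)\ge n/2$, and (5) gives $\operatorname{cut}(\Pi)\ge(2n/k)^{-a}/(4A)$.

Now suppose that $\operatorname{cut}(\Pi)\le Km^{-a}$. By (6), $\sum_\pi I_\mu(\pi)\le\delta n$.

**First term.** A uniformly random cluster is a first stage of size $n/k$, with $\mathbb E\phi=2\operatorname{cut}(\Pi)$ and $v=V(\Pi)$. Theorem 1 gives $V(\Pi)\gtrsim J^{-1-b}$.

**Second term when $b<1$ or $k$ is bounded.** Assign each cell $Q$ of size $\mu$ to a cluster $\pi(Q)$ with the largest share of it. The largest share is at least the sum of the squared shares. So at most $\sum_\pi I_\mu(\pi)\le\delta n$ units belong to a cluster other than the one assigned to their cell.

Choose signs $s_\pi$ that sum to zero, and let $f=\sum_{|Q|=\mu}s_{\pi(Q)}\psi^Q$. Then
$$\frac1k\sum_\pi s_\pi(\bar f_\pi-\bar f)=\frac1n\sum_\pi\sum_{i\in\pi}s_\pi f_i\ge\frac1A-2\delta\ge\frac1{2A}.$$
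Cauchy–Schwarz and (4) give, for every $b$,
$$V(\Pi)\gtrsim(m/n)^b=(Jk)^{-b}. \tag{7}$$
This is the required term when $b<1$ or $k<(16A)^2$.

**Second term when $b\ge1$ and $k\ge(16A)^2$.** Choose a cluster $\pi$ with $I_\mu(\pi)\le\delta|\pi|$. It has at most $2|\pi|/\mu\lesssim J$ heavy cells, and they contain at least half of it.

Apply (R3) to each heavy cell with $s=k/(8A)\ge\sqrt k$. Let $f$ be the pointwise maximum of the resulting functions. Its support has size at most $2|\pi|As=n/4$, so $\bar f_\pi-\bar f\ge1/4$. The energy of a maximum is at most the sum of the energies. Therefore
$$\mathcal E(f)\lesssim\frac{J(km)^{1-b}}{g(k)}=\frac{n^{1-b}J^b}{g(k)}.$$
By (3), $V(\Pi)\gtrsim k^{-1}\min\{1,J^{-b}g(k)\}$.

This is the required term unless $b=1$ and $J<\log_2k$. In that case $J^{-2}\gtrsim(\log_2k)/(Jk)$, so the first term suffices. ∎

### Theorem 2: construction

Write $k=2^\kappa$ and $M=km$. Let $Q_1,\dots,Q_J$ be the cells of size $M$. Label the $k$ patches of size $m$ inside each $Q_j$ by their paths $x\in\{0,1\}^\kappa$ in the hierarchy. Identify these labels additively with the field $\mathbb F$ of order $k$.

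For $\alpha_j\in\mathbb F\setminus\{0\}$ and $\tau_j\in\mathbb F$, define
$$\pi_y=\bigcup_{j=1}^J\big(\text{patch }\alpha_jy+\tau_j\text{ of }Q_j\big),\qquad y\in\mathbb F .$$
These sets form a clustering with cut at most $Am^{-a}$. We first choose the multipliers $\alpha_j$, then the shifts $\tau_j$.

Give functions on $\mathbb F$ the norm $\|u\|^2=k^{-1}\sum_xu(x)^2$. The Walsh characters $\chi_\xi(x)=(-1)^{\operatorname{Tr}(\xi x)}$, where $\operatorname{Tr}$ is the field trace, form an orthonormal basis. For $0\le l<\kappa$, let $\Lambda_l$ be the set of $\xi$ whose character depends on bit $l+1$ and on no later bit. These sets partition the nonzero elements, and $|\Lambda_l|=2^l$.

**Lemma 1.** *There are nonzero $\alpha_1,\dots,\alpha_J$ such that, for every $l$ and every $\zeta\in\mathbb F$,*
$$\#\{j:\zeta\in\alpha_j\Lambda_l\}\le\nu_l:=2l+3+8J2^l/k .$$

*Proof.* Draw $2J$ independent uniform nonzero multipliers. Call an index $j$ *bad* if, for some $l$ and some $\zeta\in\alpha_j\Lambda_l$, at least $\nu_l-1$ other indices $i$ have $\zeta\in\alpha_i\Lambda_l$.

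Given $\alpha_j$, $l$ and $\zeta$, the number $Z$ of such indices is binomial with mean at most $\omega=4J2^l/k$. Since $\mathbb E2^Z\le e^\omega\le2^{2\omega}$, we have
$$\Pr(Z\ge\nu_l-1)\le2^{-2l-2}.$$
Thus $j$ is bad with probability at most $\sum_l2^l2^{-2l-2}\le1/2$. Some outcome has at least $J$ indices that are not bad. Keep $J$ of them. ∎

Fix these multipliers. For $f\in\mathcal H$, let $u_j(x)$ be the mean of $f$ on patch $x$ of $Q_j$, minus $\bar f_{Q_j}$. Define the isometry $O_ju(y)=u(\alpha_jy+\tau_j)$. Then
$$\frac1k\sum_y(\bar f_{\pi_y}-\bar f)^2=\frac1{J^2}\Big\|\sum_jO_ju_j\Big\|^2,\qquad O_j\chi_\xi=\chi_\xi(\tau_j)\,\chi_{\alpha_j\xi}. \tag{8}$$

Let $W_l$ project onto the characters indexed by $\Lambda_l$, and put $W_{\ge l}=\sum_{l'\ge l}W_{l'}$. The operator $W_{\ge l}$ subtracts the conditional mean given the first $l$ bits. Jensen's inequality and (R2), applied to cells of size $M2^{-l}$, give
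$$\|W_{\ge l}u_j\|^2\le2^{-lb}\varepsilon_j,\qquad \varepsilon_j:=AM^{b-1}\mathcal E_{Q_j}(f). \tag{9}$$
For $f\in\mathcal H$, we have $\varepsilon:=\sum_j\varepsilon_j\le AJ^{1-b}$. Put $\Gamma=1+Jg(k)/k$. By (8), it suffices to find shifts for which
$$\Big\|\sum_jO_ju_j\Big\|^2\lesssim\Gamma\varepsilon\quad\text{for all }f. \tag{10}$$
We split the levels at $l_0=\min\{\kappa,\lceil b^{-1}\log_2\kappa\rceil\}$. Treating the two ranges differently avoids an extra logarithm.

**Coarse levels.** By Lemma 1, each character appears in at most $\nu_l$ of the vectors $O_jW_lu_j$. Coefficientwise Cauchy–Schwarz and (9) give
$$\Big\|\sum_jO_jW_lu_j\Big\|^2\le\nu_l2^{-lb}\varepsilon .$$
By the triangle inequality, for any shifts,
$$\Big\|\sum_{l<l_0}\sum_jO_jW_lu_j\Big\|^2\lesssim\Big[1+\frac Jk\Big(\sum_{l<l_0}2^{l(1-b)/2}\Big)^2\Big]\varepsilon\lesssim\Gamma\varepsilon .$$
The last step is a geometric sum when $b\ne1$. When $b=1$, it follows from $l_0^2\lesssim\kappa$.

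**Fine levels.** There is nothing to prove if $l_0=\kappa$. Otherwise $2^{-l_0b}\le1/\kappa$.

By (R2), functions on $Q_j$ modulo constants form a Hilbert space with squared norm $\varepsilon_j$. Let $T_j$ be the linear map $f|_{Q_j}\mapsto W_{\ge l_0}u_j$ on this space. We have $T_j^*\chi_0=0$. Inequality (9) holds for all real $f$ and implies
$$\|T_j\|^2\le1/\kappa,\qquad\|T_j^*\chi_\xi\|^2\le2^{-lb}\quad(\xi\in\Lambda_l).$$

Draw the shifts independently and uniformly, and set $Z_j=O_jT_jT_j^*O_j^*$. By (8) and the orthogonality of characters, $\mathbb EZ_j$ is diagonal in the Walsh basis. Its entry at $\alpha_j\xi$ is $\|T_j^*\chi_\xi\|^2$. Lemma 1 therefore gives
$$\Big\|\sum_j\mathbb EZ_j\Big\|\le\sum_{l<\kappa}\nu_l2^{-lb}\lesssim\Gamma .$$

We now use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1, with $\theta=1$). It states that independent positive semidefinite $k\times k$ matrices with $\|Z_j\|\le\sigma$ satisfy
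$$\mathbb E\Big\|\sum_jZ_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EZ_j\Big\|+\sigma\ln k .$$
Here $\sigma=1/\kappa$, so some choice of shifts has $\|\sum_jZ_j\|\lesssim\Gamma$. This quantity is the squared operator norm of $(f_j)_j\mapsto\sum_jO_jT_jf_j$. For these shifts, the fine levels contribute $\lesssim\Gamma\varepsilon$ for every $f$ simultaneously. Together with the coarse levels, this proves (10). ∎

### Theorem 3

If $k<2^{12}$, let $m$ be the scale of $\Pi$. Then $\operatorname{cut}(\Pi)^2\gtrsim1/m$, and (7) gives $V(\Pi)\gtrsim m/n$, which suffices.

Assume that $k\ge2^{12}$. Let $\Delta_\pi$ be the number of lattice edges leaving $\pi$. Its average over clusters is $\Delta=8n\operatorname{cut}(\Pi)/k$.

**Case 1: $\Delta\le\sqrt n/64$.** Let $f$ be the row index divided by $\sqrt n$. Then $f\in\mathcal H$, and its population variance is at least $1/16$.

The rows that meet a connected cluster $\pi$ are consecutive. Each either lies inside $\pi$ or contains an edge leaving it. So the range of $f$ on $\pi$, and hence its variance there, is at most $\Delta_\pi/\sqrt n+1/k$. The between-cluster variance is therefore at least
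$$\frac1{16}-\frac1{64}-\frac1k\ge\frac1{32}.$$
The claim follows from $\operatorname{cut}(\Pi)^2\gtrsim k/n$.

**Case 2: $\Delta>\sqrt n/64$.** Choose $\pi$ with $\Delta_\pi\le\Delta$. Let $s$ be the largest power of two not exceeding $n/(2^{10}\Delta)$. Since also $\Delta\le4n/k$, we have $1\le s\le\sqrt n/16$.

We claim that $\pi$ meets at most $9(1+\Delta/s+|\pi|/s^2)$ of the $s\times s$ cells. Suppose that it meets more than nine. For each cell $Q$ that it meets, let $Q^*$ be the rectangle formed by $Q$ and its at most eight neighbors.

The cluster contains a path from $Q$ to the outside of $Q^*$. Before leaving, this path visits $s$ distinct rows or $s$ distinct columns of $Q^*$. Each such line either contains an edge leaving $\pi$ or contains at least $s$ units of $\pi$. Hence
$$\#\{\text{edges inside }Q^*\text{ that leave }\pi\}+|\pi\cap Q^*|/s\ge s .$$
Each unit and each edge lies in at most nine of these rectangles. Summing over $Q$ proves the claim.

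The fraction of cells that $\pi$ meets is thus at most $9(s^2/n+\Delta s/n+1/k)<1/2$. Let $f$ be the sum of $\psi^Q$ over the cells that it misses. Then $\bar f_\pi=0$ and $\bar f\ge1/(2A)$. By (4),
$$V(\Pi)\gtrsim\frac{s^2}{kn}\asymp\frac n{k\Delta^2}\asymp\frac k{n\operatorname{cut}(\Pi)^2}.\qquad∎$$

### Corollaries 1 and 2

We use Proposition 1(1) throughout.

**Any first stage.** Let $m\le N$ be the largest power of two with $\mathbb E\phi\le m^{-a}$. It exists because $\phi\le1$. If $m=N$, Theorem 1 gives $v\gtrsim1$. Otherwise $\mathbb E\phi^2\gtrsim m^{-2a}$. In both cases,
$$R\gtrsim m^{-2a}+(m/N)^{1+b}.$$
Example 4 attains this order for every $m$. Minimizing gives $N^{-2a(1+b)/(2a+1+b)}$.

**Near-minimal cuts and connected clusters.** Using the cells of size $m=n/k$ as clusters gives $R\lesssim m^{-2a}+m/N$. For clusterings with $\operatorname{cut}(\Pi)\le K(k/n)^a$, Theorem 2 with $J=1$ and (2) give the reverse bound. The minimum has order $N^{-2a/(2a+1)}$.

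Lattice cells are connected. For any connected clustering of the square lattice, Theorem 3 gives
$$R\gtrsim\operatorname{cut}(\Pi)^2+\frac{V(\Pi)}{rk}\gtrsim N^{-1/2}.$$

**Any clustering.** Apply Theorem 2 at the scale $m$ of the clustering, and put $P=N/m=rkJ$. The construction has $\phi(\mathcal U)\le Am^{-a}$ for every realization. By (2), the smallest risk therefore has the order of the minimum of
$$F=\Big(\frac PN\Big)^{2a}+\frac1P\Big(J^{-b}+J^{1-b}\frac{g(k)}k\Big),\qquad k=\frac P{rJ},$$
over powers of two with $1\le J\le P\le N$.

First fix $r$. If $b<1$, the last bracket has order $J^{-b}+JP^{-b}$, whose minimum has order $P^{-b^2/(1+b)}$. If $1<b\le2$, it has order $J^{-b}+J^{2-b}/P$, whose minimum has order $P^{-b/2}$. Minimizing over $P$ proves Corollary 1.

Now consider the square lattice with arbitrary $r$, where
$$F=\frac PN+\frac1P\Big(\frac1J+\frac{\log_2k}k\Big).$$
Put $\lambda=r\log_2n$, and note that $\lambda=r\log_2N+r\log_2(1/r)\lesssim N^{1/2}$.

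Since $J\le P$, we have $F\ge P/N+P^{-2}\gtrsim N^{-2/3}$. If $P<N^{1/4}$, this also gives $F\ge N^{-1/2}\gtrsim N^{-3/5}\lambda^{1/5}$.

If $P\ge N^{1/4}$, then $Jk=P/r\ge n^{1/4}$. Moreover,
$$\frac1J+\frac{\log_2k}k\gtrsim\sqrt{\frac{\log_2(Jk)}{Jk}} .$$
When $k\ge(Jk)^{1/4}$, this follows from the AM–GM inequality. Otherwise the second summand alone suffices. Therefore
$$F\gtrsim P/N+\lambda^{1/2}P^{-3/2}\gtrsim N^{-3/5}\lambda^{1/5}.$$

For the upper bound, use $F\le P/N+1/(PJ)+\lambda J/P^2$. If $\lambda\le N^{-1/3}$, take $P=J\asymp N^{1/3}$. Otherwise take $P\asymp N^{2/5}\lambda^{1/5}$ and $J\asymp N^{1/5}\lambda^{-2/5}$. In both cases, rounding by bounded factors ensures $1\le J\le P\le N$, and $F$ has the stated order.

The statement about MSE follows from Proposition 1(2) and (4). When $q>1/2$, part (4) is not needed, because $q^{1-2\beta}/N\lesssim N^{-2/3}$. ∎

### Corollary 3

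Let $\Psi(N)$ be the relevant entry of Corollary 2, evaluated at $r=N/n$. It is one of
$$N^{-1/2},\qquad N^{-2/3}+N^{-2/5}(\log n/n)^{1/5},\qquad N^{-2/3}.$$
For $N\le n/2$, the smallest MSE has order $T(N)+\Psi(N)$, where $T(N)=N^{2\beta-2}/B^{2\beta-1}$.

At $N=n$ the first-stage error vanishes, and the proof of Proposition 1(2) together with Proposition 1(4) gives MSE of order $T(n)$. The assumption on $p$ implies $T(n)\ge n^{-1/2}\gtrsim\Psi(n)$, so the same formula holds there.

Also $T(B)=1/B\le\Psi(B)$. Since $T$ increases and $\Psi$ decreases, they cross within a constant factor of $[B,n]$, and the minimum has the order of their common value. Solving $T(N)\asymp\Psi(N)$ gives the three rates. Rounding $N$ to a power of two changes only constants. ∎
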